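# On Primal-Dual Stabilization by Finite Rank Corrections in Convex Optimization

Claude

*Autonomous unpublished manuscript*

Slice convergence of convex perturbation functions need not pass to the primal and dual functionals. We show that in separable reflexive spaces both convergences can be restored by adding to the Lagrangians biaffine terms of finite rank which tend to zero in norm, provided that three dimensions attached to the limit function are infinite. This is so when both feasible sets are infinite dimensional and the primal functional is constant on no feasible line. Neither a qualification condition nor coerciveness is required. We prove a converse for infinite dimensional problems satisfying a curvature assumption, and an extension to normed spaces under separability and closure conditions on the limit. An application is given to mixed Galerkin approximations.

## 1. Introduction and notations

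Let $(F_n)$ be a sequence of convex perturbation functions converging to $F$ in the slice topology. Azé and Rahmouni [4, Theorem 3.2] proved that the primal functionals $F_n(\cdot,0)$ and the dual functionals $F_n^*(0,\cdot)$ converge as well, if a qualification condition and a coerciveness condition hold uniformly in $n$. In finite dimensions [12], and for the stronger Attouch-Wets convergence [3], results of this type only need conditions on the limit. For slice convergence this is no longer true, and the stability theorems of [9], [11], [14], [17] also make assumptions along the sequence (see also [8]). Such assumptions are restrictive: for Galerkin approximations they are discrete inf-sup conditions.

We ask whether the instability which occurs without them is robust. *Can an arbitrary slice convergent sequence be made primal-dual stable by a vanishing change in the coupling between the variable and the parameter?* For Fenchel duality, this means replacing the operator $A$, which is kept fixed in [4], by affine maps $A_n(\cdot)+u_n$ with $\|A_n-A\|\to0$ and $u_n\to0$. To our knowledge the question has not been considered before.

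The answer depends on dimensions rather than on interiority. We attach to $F$ two approximate nullities $\nu(F)$, $\nu^*(F)$ and a rank $r(F)$. Suppose for this summary that the spaces are separable and reflexive. In section 2 we show that if $\nu(F)=\infty$, the primal problems can always be stabilized by operators of finite rank. Section 3 contains the main result, Theorem 3.3: if the three numbers are infinite, a single sequence of such operators stabilizes the primal and the dual problems, for all feasible values of the parameters. Optimal values then converge when the limit has no duality gap. If both feasible sets are infinite dimensional and one of the two solution sets contains no half-line, any given saddle point can moreover be made a norm limit of exact saddle points (Theorem 3.6). Under a curvature assumption the three conditions are necessary, unless both feasible sets are finite dimensional and the rank is finite (Theorem 3.8). There are also sequences whose primal and dual problems can each be stabilized, but not both at once. Section 4 treats an example. These are existence results: the corrections are built from recovery sequences, and they may have to tend to zero arbitrarily slowly.

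The closest earlier results move the parameters only. Beer, Rockafellar and Wets [6] recover the sublevel sets of an epi-limit by varying the level, and Royset [16] uses vanishing shifts of the parameter in the study of strong duality. The theorem of Attouch [1], extended by Attouch and Beer [2], recovers a given saddle point after a vanishing shift and tilt. Moving the parameters does not in general restore the convergence of the functionals (Example 2.7). Deride and Royset [7] take another route and pass, in finite dimensions, to relaxed problems. For linear equations in Hilbert spaces, our corrections play the role of the familiar truncation of small singular values.

We now fix the notation. All spaces are real, and convergence is in norm unless otherwise stated. We write $\Gamma_0(X)$ for the set of proper lower semicontinuous convex functions on a normed space $X$, $i_C$ for the indicator function of $C$, and $\overline h$ for the norm lower semicontinuous hull of $h$. The conjugate of a function on $X^*$ is taken on $X$. The dimension of a convex set is that of its affine hull.

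Given functions $h_n$ and $h$, a *recovery sequence* at $x$ is a sequence $x_n\to x$ with $\limsup h_n(x_n)\le h(x)$. We write $e\text{-}\limsup h_n\le h$ if every point has one. This is equivalent to $\operatorname{epi}h\subset\liminf\operatorname{epi}h_n$ [4, Lemma 1.1], and the set on the right is closed. We use the slice topology only through the following description ([2], [5]; see [4, section 1]).

**Proposition 1.1.** *A sequence $(h_n)$ converges to $h$ in $\Gamma_0(X)$ for the slice topology $\tau_S$ if and only if*
$$e\text{-}\limsup h_n\le h\quad\text{and}\quad e\text{-}\limsup h_n^*\le h^*.$$
*The same inequalities characterize convergence of proper $w^*$-lower semicontinuous convex functions on $X^*$ for the dual slice topology $\tau_S^*$. If $X$ is reflexive, both notions coincide with Mosco convergence.*

In convergence statements, finitely many terms are allowed to be identically $+\infty$.

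**Lemma 1.2.** *Let $h$ be a proper convex function with infinite dimensional domain, let $x\in\operatorname{dom}h$, $\varepsilon>0$, and let $E$ be a finite dimensional affine subspace. There is $x'\notin E$ with $\|x'-x\|<\varepsilon$ and $h(x')<h(x)+\varepsilon$.*

**Proof.** The segment joining $x$ to a point of $\operatorname{dom}h\setminus E$ meets $E$ at most once. Take $x'$ on this segment, close to $x$. □

## 2. Primal stabilization

Let $X$, $U$ be normed spaces, $V=X^*$ and $Y=U^*$. We give $Z=X\times U$ the maximum norm and write $W=V\times Y$ for its dual. For $F\in\Gamma_0(Z)$, the primal and dual functionals and the value functions are
$$f=F(\cdot,0),\quad g=F^*(0,\cdot),\quad \varphi(u)=\inf_xF(x,u),\quad \psi(v)=\inf_yF^*(v,y).$$

Let $F=\tau_S\text{-}\lim F_n$. A *correction* is a sequence of operators $K_n\in L(X,U)$ with $\|K_n\|\to0$. It is *of finite rank* if every $K_n$ is. Given a correction we always write
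$$G_n(x,u)=F_n(x,u+K_nx),\qquad\text{so that}\qquad G_n^*(v,y)=F_n^*(v-K_n^*y,y).$$
By Proposition 1.1, we still have $F=\tau_S\text{-}\lim G_n$. The correction *stabilizes* $(F_n)$ at $u\in\operatorname{dom}\varphi$ if
$$F(\cdot,u)=\tau_S\text{-}\lim G_n(\cdot,u_n)\quad\text{for some }u_n\to u.\tag{1}$$
It *dually stabilizes* $(F_n)$ at $v\in\operatorname{dom}\psi$ if
$$F^*(v,\cdot)=\tau_S^*\text{-}\lim G_n^*(v_n,\cdot)\quad\text{for some }v_n\to v.\tag{2}$$

For $u\in\operatorname{dom}\varphi$, the function $\psi_u(v)=\inf_y(F^*(v,y)-\langle u,y\rangle)$ has conjugate $F(\cdot,u)$. Hence $F(\cdot,u)^*$ is its $w^*$-lower semicontinuous hull. We call $u$ *regular* if $F(\cdot,u)^*=\overline{\psi_u}$. **When $X$ is reflexive, every $u\in\operatorname{dom}\varphi$ is regular.** In general, $0$ is regular as soon as the single function $F$ satisfies the qualification condition (20) of [4], since then $f^*=\psi$ (see the proof of [4, Lemma 2.5]).

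**Lemma 2.1.** *If $u$ is regular, $u_n\to u$ and $e\text{-}\limsup G_n(\cdot,u_n)\le F(\cdot,u)$, then (1) holds. If $v\in\operatorname{dom}\psi$, $v_n\to v$ and $e\text{-}\limsup G_n^*(v_n,\cdot)\le F^*(v,\cdot)$, then (2) holds.*

**Proof.** Let $(v'_n,y_n)$ be a recovery sequence for $(G_n^*)$ at an arbitrary point $(v',y)$. Since
$$G_n(\cdot,u_n)^*(v'_n)\le G_n^*(v'_n,y_n)-\langle u_n,y_n\rangle,$$
the closed set $\liminf\operatorname{epi}G_n(\cdot,u_n)^*$ contains the strict epigraph of $\psi_u$. It therefore contains $\operatorname{epi}F(\cdot,u)^*$, and Proposition 1.1 applies. The second assertion is proved in the same way with $\varphi_v(u)=\inf_x(F(x,u)-\langle x,v\rangle)$. Here $\varphi_v^*=F^*(v,\cdot)$ is proper, so $F^*(v,\cdot)^*=\overline{\varphi_v}$ without any assumption. □

The next lemma reduces the problem to countably many points.

**Lemma 2.2.** *Let $D\subset\operatorname{dom}\varphi$ be nonempty, with $\operatorname{dom}F\cap(X\times D)$ separable. This set contains a sequence $z^i=(x^i,u^i)$, depending only on $F$ and $D$, with the following property. Suppose that maps $\alpha_n:U\to U$ converge pointwise to the identity and that, for every $i$, there are $x^i_n\to x^i$ with*
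$$\limsup_n G_n(x^i_n,\alpha_n(u^i))\le F(z^i).$$
*Then every $u\in D$ is the limit of a sequence $(u_n)$ such that $e\text{-}\limsup G_n(\cdot,u_n)\le F(\cdot,u)$.*

**Proof.** Let $E_l$ be the set of tuples $(u,e^1,\dots,e^l)$ with $u\in D$ and $e^1,\dots,e^l\in\operatorname{epi}F(\cdot,u)$, endowed with the maximum norm. Choose a countable dense subset of each $E_l$. Let $(z^i)$ list all the points $(x,u)$ such that $u$ and some $e^j=(x,t)$ occur in one of the chosen tuples.

Define $E_{l,n}$ like $E_l$, with $G_n$ and $U$ in place of $F$ and $D$. By assumption, $\liminf_nE_{l,n}$ contains the chosen tuples, hence all of $E_l$. Now fix $u\in D$ and a dense sequence $(e^j)$ in $\operatorname{epi}F(\cdot,u)$. If $l(n)\to\infty$ slowly enough, then for large $n$ some element of $E_{l(n),n}$ lies within $1/l(n)$ of $(u,e^1,\dots,e^{l(n)})$. Its first component is the required $u_n$. □

We call $(z^i)$ a *test sequence* for $D$. Let us now introduce the subspaces
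$$S=\operatorname{span}(\operatorname{dom}F-\operatorname{dom}F)\subset Z,\qquad T=\operatorname{span}(\operatorname{dom}F^*-\operatorname{dom}F^*)\subset W.$$
A finite family in $Z$ is *$\eta$-flat* if each of its nontrivial linear combinations $(x,u)$ satisfies $\|u\|<\eta\|x\|$. A finite family in $W$ is *$\eta$-flat* if each of its nontrivial linear combinations $(v,y)$ satisfies $\|v\|<\eta\|y\|$. Such families are linearly independent. By compactness of the unit sphere of coefficients, they remain $\eta$-flat under small perturbations.

Let $\nu(F)$ be the supremum of the integers $m\ge0$ such that, for every $\eta>0$, $S$ contains an $\eta$-flat family of $m$ vectors. This is the approximate nullity, in the sense of Kato [10, Chapter IV], of the projection of $S$ into $U$. Define $\nu^*(F)$ in the same way from $T$. When $f$ and $g$ are proper,
$$\nu(F)\ge\dim\operatorname{dom}f,\qquad \nu^*(F)\ge\dim\operatorname{dom}g.\tag{3}$$
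If $\nu(F)=\infty$, every subspace of finite codimension in $S$ contains $\eta$-flat families of any length, for every $\eta>0$.

**Lemma 2.3.** *Assume that $\nu(F)=\infty$. Let $z^i=(x^i,u^i)\in\operatorname{dom}F$ for $1\le i\le m$, let $\Phi\subset W$ be finite, let $S_0\subset S$ be a finite dimensional subspace, and let $\varepsilon,\eta>0$. There exist $\delta\in(0,\varepsilon)$, $a\in Z$ with $\|a\|<\varepsilon$, and an $\eta$-flat family $(p^i)$ such that, with*
$$\hat z^i=p^i+a+(0,(1-\delta)u^i),$$
*one has for every $i$:*

(i) *$\|\hat z^i-z^i\|<\varepsilon$ and $F(\hat z^i)<F(z^i)+\varepsilon$;*

(ii) *$F$ is finite on a neighbourhood of $\hat z^i$ in $\hat z^i+S_0$;*

(iii) *every element of $\Phi$ vanishes at $p^i-(1-\delta)(x^i,0)$.*

**Proof.** Let $R$ be a continuous projection of $X$ whose kernel is the span of the $x^i$. The points $(x,u)\in S$ which satisfy $Rx=x$ and are annihilated by $\Phi$ form a subspace of finite codimension. Choose in it an $(\eta/\|R\|)$-flat family $s^1,\dots,s^m$.

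By the definition of $S$, there is a polytope $\Delta\subset\operatorname{dom}F$ such that $\operatorname{span}(\Delta-\Delta)$ contains $S_0$ and all the $s^i$. Take $c$ in its relative interior $\operatorname{ri}\Delta$, and rescale the $s^i$ so that $c+s^i\in\operatorname{ri}\Delta$. For $0<\delta<1$ put
$$a=\delta c,\qquad p^i=(1-\delta)(x^i,0)+\delta s^i.$$
If $(x,u)=\sum t_ip^i$ is a nontrivial combination, then $(Rx,u)=\delta\sum t_is^i$, whence $\|u\|<\eta\|Rx\|/\|R\|\le\eta\|x\|$. So $(p^i)$ is $\eta$-flat, however small $\delta$ is. Property (iii) is clear. As $\hat z^i=(1-\delta)z^i+\delta(c+s^i)$, convexity gives (ii), and gives (i) for small $\delta$. □

**Theorem 2.4.** *Let $X$, $U$ be normed spaces and let $F=\tau_S\text{-}\lim F_n$ with $\nu(F)=\infty$. Let $D$ be a nonempty set of regular parameters such that $\operatorname{dom}F\cap(X\times D)$ is separable. Then there is a finite rank correction which stabilizes $(F_n)$ at every $u\in D$.*

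**Proof.** Let $(z^i)$ be a test sequence for $D$. Fix $m$, put $\varepsilon=1/m$ and $\eta=\varepsilon/m$, and apply Lemma 2.3 to $z^1,\dots,z^m$ with $\Phi=\emptyset$, $S_0=\{0\}$. Let $(z^i_n)_n$ be a recovery sequence for $(F_n)$ at $\hat z^i$, and set
$$p^i_n=p^i+z^i_n-\hat z^i.$$
For large $n$ this family is $\eta$-flat. Its span is thus the graph of an operator of norm at most $\eta$, defined on an $m$-dimensional subspace of $X$. Composing with a projection of norm at most $m$ onto this subspace, we get a finite rank operator $K_n$ with $\|K_n\|\le\varepsilon$ whose graph contains the $p^i_n$.

Write $a=(a_X,a_U)$ and put $\alpha_n(u)=(1-\delta)u+a_U-K_na_X$. If $x^i_n$ denotes the first component of $z^i_n$, then $z^i_n=(x^i_n,\alpha_n(u^i)+K_nx^i_n)$. Hence there is $n_m$ such that, for $n\ge n_m$, $i\le m$ and $u\in U$,
$$\begin{gathered}\|K_n\|\le\varepsilon,\qquad \|\alpha_n(u)-u\|\le\varepsilon(2+\|u\|),\\ \|x^i_n-x^i\|<\varepsilon,\qquad G_n(x^i_n,\alpha_n(u^i))<F(z^i)+\varepsilon.\end{gathered}\tag{4}$$
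We may take $(n_m)$ strictly increasing. For $n_m\le n<n_{m+1}$, keep the objects constructed at stage $m$. Lemmas 2.2 and 2.1 give the conclusion. □

**Corollary 2.5.** *Let $X$ be separable and reflexive, and let $h_n\to h$, $k_n\to k$ in $\Gamma_0(X)$ in the sense of Mosco. If $\operatorname{dom}h\cap\operatorname{dom}k$ is infinite dimensional, there are finite rank operators $K_n$ with $\|K_n\|\to0$ and vectors $u_n\to0$ such that the functions $x\mapsto h_n(x)+k_n(x+K_nx+u_n)$ converge to $h+k$ in the sense of Mosco.*

**Proof.** The functions $h_n(x)+k_n(x+u)$ converge to $h(x)+k(x+u)$ for $\tau_S$ (proof of [4, Theorem 2.6]). Apply the first inequality of (3) and Theorem 2.4 with $D=\{0\}$. □

We turn to the necessity of the condition $\nu(F)=\infty$. Call $F$ *curved* if there is $\lambda\in W$, nonconstant on $\operatorname{dom}f\times\{0\}$, such that $F-\lambda^2$ is convex. This asks for strong convexity in just one feasible direction.

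Let $F$ be curved and $m\ge1$. Choose $C^2$ functions $\theta_1,\dots,\theta_m$ on $\mathbb R$ whose second derivatives are nonzero, take values in $[0,1]$, and have disjoint supports inside the interval $\lambda(\operatorname{dom}f\times\{0\})$. Put $\Theta=(\theta_1\circ\lambda,\dots,\theta_m\circ\lambda)$. The functions $\Theta_j$ and $F-\sum_j\Theta_j$ are convex. Since $1,\theta_1,\dots,\theta_m$ are linearly independent on that interval, there are $x^0,\dots,x^m\in\operatorname{dom}f$ such that
$$\Theta(x^0,0),\dots,\Theta(x^m,0)\ \text{ are affinely independent in }\mathbb R^m.\tag{5}$$
Finally, let $\kappa(t)=t_1+\dots+t_m$ for $t\in\mathbb R^m_+$, and $\kappa(t)=+\infty$ otherwise.

**Proposition 2.6.** *Let $F$ be curved, with separable and infinite dimensional domain. If $\nu(F)<\infty$, then $F$ is the slice limit of a sequence which no correction stabilizes at $0$.*

**Proof.** Take $m=\nu(F)+1$. Apply Lemma 1.2 successively, with errors tending to zero, to a sequence all of whose tails are dense in $\operatorname{epi}F$. This gives a dense sequence $(\zeta^l,t^l)$ in $\operatorname{epi}F$ with the $\zeta^l$ affinely independent. Let $\Lambda_n:Z\to\mathbb R^m$ be continuous, affine and equal to $\Theta$ at $\zeta^1,\dots,\zeta^n$. Put
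$$F_n=F+\kappa\circ(\Lambda_n-\Theta).$$
On the closed convex set $\{\Lambda_n\ge\Theta\}$, this function differs from $F-\sum\Theta_j$ by a continuous affine function, so $F_n\in\Gamma_0(Z)$. We have $F_n^*\le F^*$, and $F_n(\zeta^l)=F(\zeta^l)$ for $n\ge l$. Thus $F=\tau_S\text{-}\lim F_n$.

Suppose that $(K_n)$ stabilizes $(F_n)$ at $0$. For $0\le i\le m$ there are then points
$$z^i_n=(x^i_n,u_n+K_nx^i_n)\to(x^i,0)\quad\text{with}\quad\limsup F_n(z^i_n)\le f(x^i).\tag{6}$$
Lower semicontinuity of $F$ forces $\kappa(\Lambda_nz^i_n-\Theta(z^i_n))\to0$, hence $\Lambda_nz^i_n\to\Theta(x^i,0)$. By (5), the $m$ vectors $z^i_n-z^0_n$ are linearly independent for large $n$. They lie in $S$ and in the graph of $K_n$, so they are $\eta$-flat as soon as $\|K_n\|<\eta$. This gives $\nu(F)\ge m$, a contradiction. □

For instance, let $F(x,u)=\|x\|^2+\|u\|^2$ with $U=\ell^2$. Every sequence converging to $F$ can be stabilized at $0$ if $X=\ell^2$, but not if $X$ is a Euclidean space $\mathbb R^d$, $d\ge1$.

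**Example 2.7.** (a) *The ranks cannot be bounded and there is no rate.* Let $X=U=\ell^2$, $F(x,u)=\|x\|^2+i_{\{0\}}(u)$ and $F_n(x,u)=F(x,u-\varepsilon_nx)$, where $\varepsilon_n>0$ tends to $0$. The domain of $G_n(\cdot,u_n)$ is empty or a translate of $\ker(K_n-\varepsilon_nI)$. So (1) at $0$ forces $\operatorname{rank}K_n\to\infty$, and $\|K_n\|\ge\varepsilon_n$ for large $n$.

(b) *Separability cannot be dropped.* Let $J$ be the set of sequences $j=(j_n)$ in $(0,1]$ tending to $0$, let $X=U=\ell^2(J)$, and define $F$ as in (a). The self-adjoint operators $(A_nx)_j=j_nx_j$ tend to $0$ pointwise, so $F_n(x,u)=F(x,u-A_nx)$ converges to $F$. Given a correction, choose $j$ with $\|K_n\|/j_n\to0$. A difference $d$ of two points of $\operatorname{dom}G_n(\cdot,u_n)$ satisfies $A_nd=K_nd$, hence $|d_j|\le\|K_n\|\,\|d\|/j_n$. Such differences cannot converge to the $j$-th basis vector, so (1) fails at $0$.

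(c) *Regularity cannot be dropped.* This example is in the spirit of the one of Beer reported in [4, Example 2.11]. Let $X$ be any separable nonreflexive Banach space and $U=\mathbb R\times\ell^2$. In the kernel of an element of $X^{**}\setminus X$, choose unit vectors $v^l$, $l\ge1$, which separate the points of $X$. Let $h(x)=\sum2^{-l}|\langle x,v^l\rangle|$, with partial sums $h_n$. Put $F(x,(t,u))=\|u\|^2$ if $h(x)\le t$, and $+\infty$ otherwise. Define $F_n$ likewise from $h_n$.

Then $F_n\le F$. Moreover $F^*(v,(s,y))=\|y\|^2/4$ if $v=\sum2^{-l}c_lv^l$ with $|c_l|\le-s$, and $F^*=+\infty$ elsewhere. Truncating the series gives recovery sequences for $(F_n^*)$, so $F=\tau_S\text{-}\lim F_n$. Here $S=Z$, $\nu(F)=\infty$ and $f=i_{\{0\}}$.

Suppose that $f_n=G_n(\cdot,u_n)$ converges to $f$, and take $x_n\to0$ with $f_n(x_n)\to0$. Let $v$ be at distance greater than $1$ from the span of the $v^l$. There are unit vectors $d_n$ with $h_n(d_n)=0$ and $|\langle d_n,v\rangle|\ge1$. Choose their signs so that the real component of $K_nd_n$ is nonnegative. Then $f_n(x_n+d_n)\to0$. Replacing $v$ by $-v$ if necessary, we get $\limsup f_n^*(v_n)\ge1$ whenever $v_n\to v$. This contradicts $f^*=0$.

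## 3. Primal-dual stabilization

The annihilator of the graph of $K$ is $\{(-K^*y,y):y\in Y\}$. To treat both problems with the same operator, we must therefore produce primal and dual families which are exactly orthogonal. The first lemma shows that nothing more is needed. It is an elementary normed space analogue of Parrott's completion theorem [13].

**Lemma 3.1.** *Let $p^1,\dots,p^m\in Z$ and $q^1,\dots,q^m\in W$ be $\eta$-flat families with $\langle p^i,q^j\rangle=0$ for all $i,j$. There is a finite rank operator $K\in L(X,U)$, with $\|K\|\le5m^2\eta$, whose graph contains the $p^i$ and is annihilated by the $q^j$.*

**Proof.** The two families span sets $\{(x,Ax):x\in X_0\}$ and $\{(By,y):y\in Y_0\}$, where $X_0$, $Y_0$ have dimension $m$ and $\|A\|,\|B\|\le\eta$. Orthogonality means that $\langle Ax,y\rangle=-\langle x,By\rangle$ on $X_0\times Y_0$.

Let $P$ be a projection onto $X_0$ with $\|P\|\le m$. Let $(y^j)$ be an Auerbach basis of $Y_0$, that is, a basis of unit vectors with coordinate forms of norm one. As $Y_0^*$ is isometric to a quotient of $U$, there are $u^j\in U$ biorthogonal to the $y^j$ with $\|u^j\|\le2$. Put
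$$Kx=APx-\sum_j\langle x-Px,By^j\rangle u^j.$$
Then $K=A$ on $X_0$, and $\|K\|\le m\eta+2m(m+1)\eta\le5m^2\eta$. For all $x\in X$,
$$\langle Kx,y^j\rangle=-\langle Px,By^j\rangle-\langle x-Px,By^j\rangle=-\langle x,By^j\rangle.\qquad\square$$

The second lemma rests on the fact that finitely many linear constraints only need to be qualified in the limit (compare [12] and [4, Remark 2.10]).

**Lemma 3.2.** *Let $F=\tau_S\text{-}\lim F_n$. Let $\xi^1,\dots,\xi^m\in Z$ and $q^1,\dots,q^m\in W$ be such that the matrix $(\langle\xi^l,q^j\rangle)$ is invertible. Assume that $F$ is finite on a neighbourhood of $\hat z$ in $\hat z+\operatorname{span}(\xi^l)$, and let $t>F(\hat z)$. If $q^j_n\to q^j$ and $\gamma^j_n\to\langle\hat z,q^j\rangle$, there is a sequence $z_n\to\hat z$ such that, for large $n$,*
$$F_n(z_n)<t\quad\text{and}\quad\langle z_n,q^j_n\rangle=\gamma^j_n\quad(1\le j\le m).$$

**Proof.** Put $\Lambda(s)=\hat z+\sum s_l\xi^l$ for $s\in\mathbb R^m$. The convex function $F\circ\Lambda$ is continuous at $0$. So there is a simplex $\Sigma$, with $0$ in its interior, on which $F\circ\Lambda<t$. Take recovery sequences at the images of its $m+1$ vertices and interpolate them by affine maps $\Lambda_n:\mathbb R^m\to Z$. Then $\Lambda_n\to\Lambda$, and by convexity $F_n\circ\Lambda_n<t$ on $\Sigma$ for large $n$.

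The linear systems $\langle\Lambda_n(s),q^j_n\rangle=\gamma^j_n$ converge to an invertible system whose solution is $0$. For large $n$ they have solutions $s_n\to0$. Take $z_n=\Lambda_n(s_n)$. □

Lemmas 2.2, 2.3 and 3.2 use only convexity and recovery sequences. They therefore apply to $F^*$ as well, with $Y$, $V$, $T$ in the roles of $X$, $U$, $S$ and with elements of $Z$ as linear forms.

Define the *rank* of $F$ by
$$r(F)=\dim\{w|_S:w\in T\}.$$
Let $N\subset Z$ be the annihilator of $T$ and fix $w^0\in\operatorname{dom}F^*$. From $F=F^{**}$ we get
$$F(z+d)=F(z)+\langle d,w^0\rangle\quad\text{for all }z\in Z,\ d\in N.\tag{7}$$
Thus $N\subset S$, and $r(F)=\dim S/N$ in $\mathbb N\cup\{\infty\}$. In finite dimensions this is the rank of Rockafellar [15, section 8]. Our hypothesis will be
$$\nu(F)=\nu^*(F)=r(F)=\infty.\tag{8}$$

*Condition (8) holds whenever $\operatorname{dom}f$ and $\operatorname{dom}g$ are infinite dimensional and $f$ is constant on no line contained in its domain.* Indeed, the nullities are infinite by (3). If the rank were finite, $N$ would contain a nonzero vector $(x,0)$, and (7) with $w^0\in\{0\}\times\operatorname{dom}g$ would make $f$ constant in the direction $x$.

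We can now prove the main theorem.

**Theorem 3.3.** *Let $X$, $U$ be normed spaces and let $F=\tau_S\text{-}\lim F_n$ satisfy (8). Let $D$ be a nonempty set of regular parameters and $D^*$ a nonempty subset of $\operatorname{dom}\psi$, such that $\operatorname{dom}F\cap(X\times D)$ and $\operatorname{dom}F^*\cap(D^*\times Y)$ are separable. Then there is a finite rank correction which stabilizes $(F_n)$ at every $u\in D$ and dually stabilizes it at every $v\in D^*$.*

*If $X$ and $U$ are separable and reflexive, one may take $D=\operatorname{dom}\varphi$ and $D^*=\operatorname{dom}\psi$.*

**Proof.** Let $z^i=(x^i,u^i)$ and $w^j=(v^j,y^j)$ be test sequences for $D$ and $D^*$. Fix $m$, and put $\varepsilon=1/m$, $\eta=\varepsilon/(5m^2)$. The indices $i,j,l$ run from $1$ to $m$.

*Step 1: the dual points.* The elements of $T$ which vanish at all the $(x^i,0)$ form a subspace of finite codimension. Since $r(F)=\infty$, it contains $\omega^1,\dots,\omega^m$ with linearly independent restrictions to $S$. Choose $\xi^1,\dots,\xi^m\in S$ biorthogonal to them.

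Apply Lemma 2.3 to $F^*$ and the $w^j$, with the linear forms $(x^i,0)$ and the subspace $\operatorname{span}(\omega^j)$. We obtain $\delta'\in(0,\varepsilon)$, $b=(b_V,b_Y)$ with $\|b\|<\varepsilon$, and an $\eta$-flat family $(q^j)$ such that
$$\hat w^j=q^j+b+((1-\delta')v^j,0),\qquad\|\hat w^j-w^j\|<\varepsilon,\qquad F^*(\hat w^j)<F^*(w^j)+\varepsilon.\tag{9}$$
As $(0,y^j)$ vanishes at $(x^i,0)$, property (iii) gives
$$\langle(x^i,0),q^j\rangle=0.\tag{10}$$

Now add $\tau\omega^j$ to both $q^j$ and $\hat w^j$. Relation (10) is preserved. For small $\tau$ so are flatness and (9), because by (ii) the restriction of $F^*$ to $\hat w^j+\operatorname{span}(\omega^l)$ is continuous at $\hat w^j$. The matrix $(\langle\xi^l,q^j\rangle)$ is changed by $\tau$ times the identity. We may therefore assume that it is invertible.

*Step 2: the primal points.* Apply Lemma 2.3 to $F$ and the $z^i$, with $\Phi=\{q^1,\dots,q^m\}$ and $S_0=\operatorname{span}(\xi^l)$. This gives $\delta$, $a$, $p^i$ and $\hat z^i$. By (iii) and (10), $\langle p^i,q^j\rangle=0$.

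*Step 3: exact orthogonality along the sequence.* Let $(w^j_n)_n$ be a recovery sequence for $(F_n^*)$ at $\hat w^j$, and put $q^j_n=q^j+w^j_n-\hat w^j$. For each $i$, the numbers $\gamma^j_n=\langle\hat z^i-p^i,q^j_n\rangle$ converge to $\langle\hat z^i,q^j\rangle$. Lemma 3.2 yields $z^i_n\to\hat z^i$ such that, for large $n$,
$$F_n(z^i_n)<F(z^i)+\varepsilon\quad\text{and}\quad\langle p^i_n,q^j_n\rangle=0,\qquad\text{where }p^i_n=p^i+z^i_n-\hat z^i.$$

*Step 4: the correction.* For large $n$, both $(p^i_n)_i$ and $(q^j_n)_j$ are $\eta$-flat. Lemma 3.1 gives a finite rank operator $K_n$ with $\|K_n\|\le\varepsilon$, whose graph contains the $p^i_n$ and is annihilated by the $q^j_n$. Exactly as in the proof of Theorem 2.4, (4) holds for large $n$.

Put $\beta_n(v)=(1-\delta')v+b_V+K_n^*b_Y$, and let $y^j_n$ be the second component of $w^j_n$. Since $q^j_n$ has the form $(-K_n^*y,y)$, we have $w^j_n=(\beta_n(v^j)-K_n^*y^j_n,\,y^j_n)$. By (9), for large $n$ and all $v\in V$,
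$$\|\beta_n(v)-v\|\le\varepsilon(2+\|v\|),\qquad\|y^j_n-y^j\|<\varepsilon,\qquad G_n^*(\beta_n(v^j),y^j_n)<F^*(w^j)+\varepsilon.\tag{11}$$
Choose a strictly increasing sequence $(n_m)$ such that (4) and (11) hold at stage $m$ for $n\ge n_m$, and keep the objects of stage $m$ for $n_m\le n<n_{m+1}$. Lemma 2.2, applied to $F$ and to $F^*$, and Lemma 2.1 complete the proof. □

Example 2.7 (b) and (c) both satisfy (8), so separability and regularity cannot be omitted here either.

Given $K_n$, $u_n$ and $v_n$, consider the corrected perturbation functions
$$\tilde F_n(x,u)=F_n(x,u+K_nx+u_n)-\langle x,v_n\rangle.$$
If $L_n(x,y)=\inf_u(F_n(x,u)-\langle u,y\rangle)$ is the Lagrangian of $F_n$, that of $\tilde F_n$ is
$$\tilde L_n(x,y)=L_n(x,y)+\langle K_nx+u_n,y\rangle-\langle x,v_n\rangle.$$
The corresponding primal and dual functionals are
$$f_n=G_n(\cdot,u_n)-\langle\cdot,v_n\rangle,\qquad g_n=G_n^*(v_n,\cdot)-\langle u_n,\cdot\rangle,$$
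and we denote by $\varphi_n$ the value function of $\tilde F_n$. We recover the three conclusions of [4, Theorem 3.2].

**Corollary 3.4.** *Let $F=\tau_S\text{-}\lim F_n$ satisfy (8). Assume that $f$ and $g$ are proper with separable domains and that $0$ is regular. There are a finite rank correction and sequences $u_n\to0$, $v_n\to0$ such that*
$$f=\tau_S\text{-}\lim f_n,\qquad g=\tau_S^*\text{-}\lim g_n,\qquad\overline\varphi=\tau_S\text{-}\lim\overline{\varphi_n}.\tag{12}$$
*If moreover $\inf f+\inf g=0$, then $\inf f_n\to\inf f$ and $\inf g_n\to\inf g$.*

**Proof.** Apply Theorem 3.3 with $D=\{0\}$ and $D^*=\{0\}$. Linear terms tending to zero do not affect slice convergence, and $\overline{\varphi_n}=g_n^*$ as soon as $g_n$ is proper. This proves (12). Recovery sequences give $\limsup\inf f_n\le\inf f$ and $\limsup\inf g_n\le\inf g$, while $\inf f_n+\inf g_n\ge0$ by weak duality. The last assertion follows. □

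**Remark 3.5.** In Fenchel duality, $F_n(x,u)=h_n(x)+k_n(Ax+u)$ with $h_n\to h$ and $k_n\to k$ for $\tau_S$. Under the assumptions of Corollary 3.4 we obtain operators $A_n=A+K_n$ such that
$$h_n+k_n(A_n\cdot+u_n)\to h+k\circ A,\qquad h_n^*(v_n-A_n^*\cdot)+k_n^*\to h^*\circ(-A^*)+k^*$$
for $\tau_S$ and $\tau_S^*$ respectively. Nothing is assumed on $(h_n)$ and $(k_n)$ beyond their convergence.

A pair $(\bar x,\bar y)$ is a saddle point of the Lagrangian, with finite value, exactly when $f(\bar x)+g(\bar y)=0$. The correction can often be chosen so as to carry exact solutions and multipliers along with the functionals. The next theorem applies in particular when the primal solution is unique.

**Theorem 3.6.** *Let $X$, $U$ be Banach spaces and $F=\tau_S\text{-}\lim F_n$. Assume that $\operatorname{dom}f$ and $\operatorname{dom}g$ are separable and infinite dimensional and that $0$ is regular. Let $f(\bar x)+g(\bar y)=0$, and assume that one of the sets $\operatorname{argmin}f$, $\operatorname{argmin}g$ contains no half-line. Then there are a finite rank correction and sequences $u_n\to0$, $v_n\to0$ such that (12) holds and $\tilde L_n$ has a saddle point $(\bar x_n,\bar y_n)$ converging in norm to $(\bar x,\bar y)$.*

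**Proof.** Put $\bar z=(\bar x,0)$ and $\bar w=(0,\bar y)$, so that $\bar w\in\partial F(\bar z)$. By [2], slice convergence in a Banach space implies that every point of the graph of $\partial F$ is a norm limit of points of the graphs of $\partial F_n$. So there are $\bar z_n=(\bar x_n,\bar u_n)\to\bar z$ and $\bar w_n=(\bar v_n,\bar y_n)\to\bar w$ with $\bar w_n\in\partial F_n(\bar z_n)$. Whatever the correction, the vectors
$$u_n=\bar u_n-K_n\bar x_n,\qquad v_n=\bar v_n+K_n^*\bar y_n$$
tend to $0$, and $f_n(\bar x_n)+g_n(\bar y_n)=F_n(\bar z_n)+F_n^*(\bar w_n)-\langle\bar z_n,\bar w_n\rangle=0$. It remains to choose $K_n$ so that (12) holds.

Suppose that $\operatorname{argmin}g$ contains no half-line. Take dense sequences in $\operatorname{epi}f$ and $\operatorname{epi}g$, with first components $x^i$ and $y^j$. Fix $m$ and let $\varepsilon$, $\eta$ be as in the proof of Theorem 3.3. After modifying the first $m$ points as in Lemma 1.2, with error $\varepsilon$, we may assume that the $x^i-\bar x$ are linearly independent, and so are the $q^j=(0,y^j-\bar y)$.

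Put $Mz=(\langle z,q^j\rangle)_{j\le m}$. Then $0$ is interior to $M(\operatorname{dom}F)$. Otherwise some nonzero combination $(0,y)$ of the $q^j$ would be nonpositive on $\operatorname{dom}F$, giving $g(\bar y+ty)\le g(\bar y)$ for all $t\ge0$. Hence there is a polytope $\Delta\subset\operatorname{dom}F$ with $0\in\operatorname{int}M(\Delta)$. Choose $c\in\operatorname{ri}\Delta$ with $Mc=0$, and $\xi^1,\dots,\xi^m\in\operatorname{span}(\Delta-\Delta)$ which $M$ maps onto a basis of $\mathbb R^m$.

For small $\delta>0$, the points $\hat z^i=(1-\delta)(x^i,0)+\delta c$ lie within $\varepsilon$ of $(x^i,0)$, they satisfy $F(\hat z^i)<f(x^i)+\varepsilon$, and the family $(\hat z^i-\bar z)$ is $\eta$-flat. Let $(w^j_n)_n$ be a recovery sequence at $(0,y^j)$ and put $q^j_n=w^j_n-\bar w_n$. Lemma 3.2, with $\gamma^j_n=\langle\bar z_n,q^j_n\rangle\to0$, gives $z^i_n\to\hat z^i$ such that, for large $n$,
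$$F_n(z^i_n)<f(x^i)+\varepsilon,\qquad\langle z^i_n-\bar z_n,q^j_n\rangle=0.$$
Apply Lemma 3.1 to $(z^i_n-\bar z_n)_i$ and $(q^j_n)_j$. The resulting $K_n$ satisfies $\|K_n\|\le\varepsilon$ and
$$F_n(z^i_n)=G_n(x^i_n,u_n),\qquad F_n^*(w^j_n)=G_n^*(v_n,y^j_n),$$
where $x^i_n$ and $y^j_n$ are the $X$- and $Y$-components of $z^i_n$ and $w^j_n$. Letting $m$ tend to infinity slowly with $n$, we obtain the hypotheses of Lemma 2.1, and (12) follows.

If instead $\operatorname{argmin}f$ contains no half-line, exchange the roles of $F$ and $F^*$ in this construction, using $f(x)=\sup_{v,y}(\langle x,v\rangle-F^*(v,y))$. □

The rank condition in (8) reflects a real conflict between the two problems.

**Proposition 3.7.** *Let $X$, $U$ be reflexive, let $F$ be curved and let $\operatorname{dom}g$ be infinite dimensional. If $r(F)<\infty$, then $F$ is the slice limit of a sequence which no correction both stabilizes and dually stabilizes at $0$.*

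**Proof.** Take $m=r(F)+1$, and $\Theta$, $\kappa$, $x^i$ as in (5). The span of the vectors $(0,y-y')$ with $y,y'\in\operatorname{dom}g$ is an infinite dimensional subspace of $T$. It therefore contains independent $\omega^1,\dots,\omega^m$ vanishing on $S$. They vanish on $\operatorname{dom}F$, because this set meets $X\times\{0\}$. Choose biorthogonal vectors $\xi^j\in Z$ and put
$$Mz=(\langle z,\omega^j\rangle)_j,\qquad\Pi z=z-\sum_j\langle z,\omega^j\rangle\xi^j,\qquad F_n=F\circ\Pi+\kappa\circ(nM-\Theta\circ\Pi).$$
As in Proposition 2.6, $F_n\in\Gamma_0(Z)$. For $z\in\operatorname{dom}F$ we have $F_n(z+n^{-1}\sum\Theta_j(z)\xi^j)=F(z)$. Next let $z_n\to z$ weakly along a subsequence on which $F_n(z_n)$ is bounded above. Since $F(\Pi z_n)$ is bounded below and $\Theta(\Pi z_n)$ is bounded, $nMz_n$ is bounded. Thus $\Pi z=z$ and $\liminf F_n(z_n)\ge\liminf F(\Pi z_n)\ge F(z)$. So $F_n\to F$ in the sense of Mosco.

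By (7) and the convexity of $F-\lambda^2$, the form $\lambda$ vanishes on $N$. So does $M$. Hence $F_n$ also satisfies (7), and every difference of two elements of $\operatorname{dom}F_n^*$ vanishes on $N$.

Suppose that a correction gives both (1) and (2) at $0$. By (2), each $(0,y)$ with $y\in\operatorname{dom}g$ is a limit of points $(v_n-K_n^*y_n,y_n)\in\operatorname{dom}F_n^*$. Taking linear combinations of differences, we find $\omega^j_n\to\omega^j$ which vanish on $N$ and on the graph of $K_n$.

By (1) we have points $z^i_n$ as in (6). Since $\Pi z^i_n\to(x^i,0)$, lower semicontinuity gives $nMz^i_n\to\Theta(x^i,0)$. By (5), for large $n$ the vectors $z^i_n-z^0_n$ define $m$ independent elements of
$$H=(S+\operatorname{span}(\xi^j))/N,\qquad\dim H=r(F)+m.$$
These vectors lie in the graph of $K_n$, so the $\omega^j_n$ annihilate them. The $\omega^j_n$ induce $m$ independent forms on $H$, because the matrix $(\langle\xi^l,\omega^j_n\rangle)$ tends to the identity. Thus $2m\le r(F)+m$, a contradiction. □

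For example, let $X=U=\ell^2$ and $F(x,u)=x_1^2+i_{\{0\}}(u)$. Then $\nu(F)=\nu^*(F)=\infty$ and $r(F)=1$. By Theorem 2.4, applied to $F$ and to $F^*$, the sequence just constructed can be stabilized, and it can be dually stabilized. No correction does both at $0$.

Call $F^*$ *curved* if $F^*-\lambda^2$ is convex for some $\lambda\in Z$ which is nonconstant on $\{0\}\times\operatorname{dom}g$.

**Theorem 3.8.** *Let $X$, $U$ be separable and reflexive, and let $F$ and $F^*$ be curved. Assume that at least one of $\dim\operatorname{dom}f$, $\dim\operatorname{dom}g$, $r(F)$ is infinite. The following are equivalent:*

(a) *every sequence slice converging to $F$ admits a correction which stabilizes and dually stabilizes it at $0$;*

(b) *every such sequence admits a finite rank correction which stabilizes it at all $u\in\operatorname{dom}\varphi$ and dually stabilizes it at all $v\in\operatorname{dom}\psi$;*

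(c) *$\nu(F)=\nu^*(F)=r(F)=\infty$.*

**Proof.** Theorem 3.3 shows that (c) implies (b), and (b) clearly implies (a). Assume (a). By reflexivity, it also holds for $F^*$, with $-K_n^*$ in place of $K_n$. If $r(F)$ were finite, one of the two domains would be infinite dimensional, and Proposition 3.7, applied to $F$ or to $F^*$, would contradict (a). So $r(F)=\infty$. Then $\operatorname{dom}F$ and $\operatorname{dom}F^*$ are infinite dimensional, and Proposition 2.6 gives $\nu(F)=\nu^*(F)=\infty$. □

## 4. Example of application

We consider a mixed approximation of the stress problem of antiplane Hencky plasticity. Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded polyhedral domain, and let $X=L^2(\Omega)^d$, $U=H^{-1}(\Omega)$, $Y=H_0^1(\Omega)$. Put $h(\sigma)=\frac12\|\sigma\|^2$ if $|\sigma|\le1$ almost everywhere, and $h(\sigma)=+\infty$ otherwise. For a load $u$, the problem is to minimize $F(\cdot,u)$, where
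$$F(\sigma,u)=h(\sigma)+i_{\{0\}}(\operatorname{div}\sigma+u),\qquad F^*(v,y)=h^*(v+\nabla y).$$
The set $\operatorname{dom}\varphi$ of admissible loads lies in the proper subspace $\operatorname{div}(L^\infty(\Omega)^d)$ of $U$. So the qualification condition of [4] fails at every load, even for the limit problem.

Let $X_n$ be the space of piecewise constant fields on a triangulation whose mesh size tends to $0$. Let $Y_n$ be any closed subspaces of $Y$ with $\liminf Y_n=Y$. No compatibility between $X_n$ and $Y_n$ is assumed. Put
$$F_n(\sigma,u)=\begin{cases}h(\sigma)&\text{if }\sigma\in X_n\text{ and }\operatorname{div}\sigma+u\text{ vanishes on }Y_n,\\+\infty&\text{otherwise.}\end{cases}$$
If $\sigma_n$ denotes the cell average of $\sigma$, then $(\sigma_n,-\operatorname{div}\sigma_n)$ is a recovery sequence at $(\sigma,-\operatorname{div}\sigma)$. Moreover $F_n^*(v,y)\le F^*(v,y)$ for $y\in Y_n$, and $F^*$ is continuous. Hence $F=\tau_S\text{-}\lim F_n$.

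This scheme may fail completely. The divergence of an element of $X_n$ is carried by the faces of the mesh, so a nonzero admissible load $u\in L^2(\Omega)$ does not belong to $\operatorname{div}X_n$. If $Y_n$ contains a function which annihilates $\operatorname{div}X_n$ but not $u$, the $n$-th discrete problem has no feasible point.

On the other hand, $S$ contains $(\sigma,0)$ for every bounded divergence free field $\sigma$, and $T=W$. Thus (8) holds. Theorem 3.3 provides finite rank operators $K_n$, independent of the load and with $\|K_n\|\to0$, which have the following property. For every admissible load $u$ there are loads $u_n\to u$ such that the functionals of the problems
$$\min\Big\{h(\sigma):\ \sigma\in X_n,\ \ \int_\Omega\sigma\cdot\nabla y\,dx-\langle K_n\sigma,y\rangle=\langle u_n,y\rangle\ \text{ for all }y\in Y_n\Big\}\tag{13}$$
converge to $F(\cdot,u)$ in the sense of Mosco. For suitable $v_n\to0$, the dual functionals $G_n^*(v_n,\cdot)-\langle u_n,\cdot\rangle$ converge in the same sense to $y\mapsto h^*(\nabla y)-\langle u,y\rangle$.

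In particular, for large $n$ problem (13) is feasible and has a unique solution $\bar\sigma_n$. These solutions are bounded. By Mosco convergence they tend weakly to the solution $\bar\sigma$ of the continuous problem, and $h(\bar\sigma_n)\to h(\bar\sigma)$. The norms therefore converge, and $\bar\sigma_n\to\bar\sigma$ strongly in $L^2(\Omega)^d$. Neither a discrete inf-sup condition nor a safe load condition has been used.

## References

[1] H. Attouch: Variational convergence for functions and operators, Pitman, Boston, 1984.

[2] H. Attouch, G. Beer: On the convergence of subdifferentials of convex functions, Arch. Math. 60 (1993) 389–400.

[3] D. Azé, J.-P. Penot: Operations on convergent families of sets and functions, Optimization 21 (1990) 521–534.

[4] D. Azé, A. Rahmouni: On primal-dual stability in convex optimization, J. Convex Anal. 3 (1996) 309–327.

[5] G. Beer: The slice topology: a viable alternative to Mosco convergence in nonreflexive spaces, Nonlinear Anal. 19 (1992) 271–290.

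[6] G. Beer, R.T. Rockafellar, R.J.-B. Wets: A characterization of epi-convergence in terms of convergence of level sets, Proc. Am. Math. Soc. 116 (1992) 753–761.

[7] J. Deride, J.O. Royset: Approximations of Rockafellians, Lagrangians, and dual functions, arXiv:2404.18097, 2024.

[8] A. Eberhard, R. Wenczel: Epi-distance convergence of parametrised sums of convex functions in non-reflexive spaces, J. Convex Anal. 7 (2000) 47–71.

[9] K. El Hajioui, D. Mentagui: Slice convergence: stabilité et optimisation dans les espaces non réflexifs, ESAIM Control Optim. Calc. Var. 10 (2004) 505–525.

[10] T. Kato: Perturbation theory for linear operators, Springer, Berlin, 1966.

[11] J. Lahrache: Stability results for convergence of convex sets and functions in nonreflexive spaces, Publ. Mat. 40 (1996) 67–83.

[12] L. McLinden, R.C. Bergstrom: Preservation of convergence of convex sets and functions in finite dimensions, Trans. Am. Math. Soc. 268 (1981) 127–142.

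[13] S. Parrott: On a quotient norm and the Sz.-Nagy–Foiaş lifting theorem, J. Funct. Anal. 30 (1978) 311–328.

[14] J.-P. Penot, C. Zălinescu: Continuity of usual operations and variational convergences, Set-Valued Anal. 11 (2003) 225–256.

[15] R.T. Rockafellar: Convex analysis, Princeton University Press, Princeton, 1970.

[16] J.O. Royset: Good and bad optimization models: insights from Rockafellians, arXiv:2105.06073, 2021.

[17] R. Wenczel, A. Eberhard: Slice convergence of parametrised sums of convex functions in non-reflexive spaces, Bull. Austral. Math. Soc. 60 (1999) 429–458.
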